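\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newenvironment{Proof}{\noindent{\bf Proof }}{\hfill\rule{.6em}{.6em}\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BB}{{\cal B}}

\begin{document}

\begin{center}
{\Large Polygon Triangulation with Monotonic Weights: Subquadratic Time for Arithmetic Functions, and Tight Bounds for Black Boxes}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The {\it matrix-chain multiplication} problem is a special case of optimally triangulating a node-weighted convex polygon. Le and Gusfield \cite{LG} solved the triangulation problem in $O(n^2)$ time for any {\it monotonic} triangle-weight function, charging constant time for each evaluation of the function. We prove four results about monotonic functions, with arithmetic at unit cost:
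1) If the function is given by a fixed loop-free program using $+,-,\times$ and comparisons, an optimal triangulation can be found in $O(n^{2-\delta})$ time, where $\delta>0$ depends on the program. If the program also divides, the time is $n^2/2^{\Omega(\sqrt{\log n})}$.
2) If the program does not divide and the function has increasing differences, the time is $O(n\log n)$. On nonnegative weights, this covers every polynomial with nonnegative coefficients.
3) If the function is only available as a black box, every exact algorithm, even a randomized one, needs $\Omega(n^2)$ evaluations.
4) For any nonnegative black-box function, a $(1+\varepsilon)$-approximation can be found in $O(n\min\{n,1/\sqrt{\varepsilon}\})$ time, and this is optimal among deterministic algorithms.
\end{abstract}

\section{Introduction}

Choosing the cheapest order in which to multiply a chain of matrices amounts to triangulating a convex polygon whose nodes carry the matrix dimensions. A triangle costs the product of its three node weights, and the total cost is to be minimized. The standard dynamic program takes $\Theta(n^3)$ time. Yao \cite{YAO} gave an $O(n^2)$-time method, and Hu and Shing \cite{HS82,HS84} an $O(n\log n)$-time method; see \cite{SW} for a corrected proof and \cite{WZT} for a refinement. Ramanan \cite{RAM} obtained $O(n\log n)$ time when a triangle costs the {\it sum} of its node weights.

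Less is known for other triangle weights. For costs that model communication and fast matrix multiplication, Weiss and Schwartz \cite{WS} give an exact $O(n^3)$-time method and a constant-factor approximation. Alman, Turok, Yu and Zhang \cite{ATYZ} show that, under the Strong Exponential Time Hypothesis, nearly cubic time is needed already for weight tensors of slightly super-constant rank. The work closest to ours is that of Le and Gusfield \cite{LG}, who proved that Yao's approach takes $O(n^2)$ time for {\it every monotonic} triangle-weight function. To our knowledge, this has remained the best bound even for the class of monotonic polynomials. They also showed that their algorithm and Yao's can take quadratic time. The lower bounds we know of that go beyond particular algorithms are $\Omega(n\log n)$ unit-cost operations \cite{RAM,BCR}.

In linear time, one can approximate the optimum within a factor of $1.25$ \cite{CHIN}, and even $1.155$ \cite{HS81}, for the product. A factor of $4/3$ for the sum is given in \cite{LG}. Chandra's factor of $2$ \cite{CHANDRA} holds for every nonnegative monotonic function, as observed in \cite{LKB}.

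The $O(n^2)$ bound of \cite{LG} assumes that the weight of a triangle can be found in constant time. We study two ways in which that can be so: we may hold a short arithmetic program for the function, or we may be able to call it as a black box. This paper makes four contributions, all for monotonic functions:

\medskip
1) We break the quadratic bound for {\it every} function given by a fixed loop-free program with the four arithmetic operations and comparisons. Without division the time is $O(n^{2-\delta})$, for some $\delta>0$ depending on the program. With division it is $n^2/2^{\Omega(\sqrt{\log n})}$ (Theorem \ref{tmain}).

2) We obtain $O(n\log n)$ time when the program does not divide and the function has increasing differences (Theorem \ref{tfast}). The product and the sum are two members of this class.

3) We show that for a black box, $\Omega(n^2)$ evaluations are needed by {\it any} exact algorithm (Theorem \ref{tlower}). So some assumption of the kind made in 1) is unavoidable.

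4) For nonnegative black-box functions, we replace the factor $2$ by $1+\varepsilon$, in $O(n\min\{n,1/\sqrt\varepsilon\})$ time (Theorem \ref{tapprox}). Theorem \ref{tlower} shows that this bound is tight for deterministic algorithms, for all $n$ and all $0<\varepsilon\le1$.

\medskip
We do not improve the exact $O(n\log n)$ bound for the product itself, and we do not claim that the bounds in 1) are optimal.

\subsection{Basic definitions and tools}

The input is a convex polygon with $n\ge3$ nodes. Node $x$ has weight $w(x)$, taken from a set of legal real weights. A triangle whose node weights are $p\le q\le r$ has weight $F(p,q,r)$. We write $f(x,y,z)$ for the weight of the triangle on nodes $x,y,z$, listed in any order. The weight of a triangulation is the total weight of its triangles, and $\OPT$ is the least such weight.

The function is {\it monotonic} if $F(p,q,r)\le F(p',q',r')$ for all legal sorted triples with $p\le p'$, $q\le q'$ and $r\le r'$. We order the nodes by weight, breaking ties by position. We write $x\prec y$, and call $x$ {\it lighter} than $y$, if $x$ comes first. The lightest node is $v_1$. By monotonicity, replacing a node of a triangle by a lighter node never raises its weight.\footnote{In \cite{LG}, monotonicity is strict and the weights are distinct. Our algorithms need neither assumption, and our lower bounds hold under both.}

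We call $F$ {\it arithmetic} if it is given by a fixed loop-free program that uses real constants, the operations $+,-,\times,/$, and branching on comparisons, and that never divides by zero on a legal triple. If the program never divides, $F$ is {\it division-free}. Each branch then outputs a polynomial, and we let $d\ge1$ bound the degrees of these polynomials in $p$. For example, the minimum of two polynomials is division-free. Arithmetic operations and comparisons take unit time, and hidden constants may depend on the program.

The first tool is Theorem 1.1 of \cite{LG}, which extends a theorem of Hu and Shing. We include a short exchange proof to keep the paper self-contained.

\begin{Theorem}\label{tjoin}
Suppose that replacing a node of a triangle by a lighter node always strictly lowers its weight. Then every optimal triangulation of any sub-polygon joins its lightest node to its second and third lightest nodes.
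\end{Theorem}

\begin{Proof}
Let $z$ be the lightest node and $y$ the second or third lightest, and suppose they are not joined. The triangles crossed by the segment $zy$ form a polygon with boundary $z,g_1,\dots,g_i,y,h_j,\dots,h_1$. At most one node besides $z$ is lighter than $y$, so we can name the two chains so that every $g$-node is heavier than $y$.

Each crossed triangle contains exactly one edge from the two lists $g_1g_2,\dots,g_iy$ and $zh_1,\dots,h_{j-1}h_j$. For an edge in the first list, the third node is an $h$-node; replace it by $z$. For an edge in the second list, the third node is a $g$-node; replace it by $y$. The new triangles form a fan from $z$ on one side of $zy$, and a fan from $y$ on the other. They triangulate the same region with smaller weight, a contradiction.
\end{Proof}

\paragraph*{Bridges and cones}
These notions are due to Yao \cite{YAO}. Removing $v_1$ from the boundary leaves a path. A {\it bridge} is a pair of nodes on this path such that every node between them is heavier than both. Let $\ell(b)$ be the lighter end of bridge $b$. A bridge with no node between its ends is a {\it leaf}. Otherwise, let $b=\{u,v\}$ with $u\prec v$, and let $x$ be the lightest node between $u$ and $v$. The {\it children} of $b$ are the bridges
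\[
b'=\{u,x\}\qquad\mbox{and}\qquad b''=\{v,x\}.
\]
Bridges cannot cross, and every bridge nested strictly inside $b$ lies within $b'$ or $b''$. So the bridges form a binary forest $\BB$ with $n-2$ leaves and fewer than $2n$ members. One scan of the path builds $\BB$ in $O(n)$ time: each arriving node $y$ pops the heavier nodes from a stack and is then pushed, and if $x$ is popped from above $t$, then $\{t,x\}$ and $\{x,y\}$ are the children of $\{t,y\}$.

Let $P(b)$ be the sub-polygon on the ends of $b$ and the nodes between them. For $z\prec\ell(b)$, the {\it cone} $(b,z)$ is $P(b)$ with the node $z$ added. Let $A(b)$ and $C(b,z)$ be the optimal weights for $P(b)$ and for the cone, and let $f(z,b)$ be the weight of the triangle formed by $z$ and $b$. For a leaf, $A(b)=0$ and $C(b,z)=f(z,b)$. The next lemma restates the method of \cite{YAO,LG}.

\begin{Lemma}\label{lrec}
If $F$ is monotonic, then for every non-leaf bridge $b$ and every $z\prec\ell(b)$,
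\begin{align}
A(b)&=A(b')+C(b'',\ell(b)),\label{eA}\\
C(b,z)&=\min\{\,f(z,b)+A(b),\ C(b',z)+C(b'',z)\,\}.\label{eC}
\end{align}
Moreover, $\OPT$ is the sum of $C(b,v_1)$ over the roots $b$ of $\BB$.
\end{Lemma}

\begin{Proof}
Add to each triangle $\eta>0$ times the sum of the ranks of its nodes, so that Theorem \ref{tjoin} applies. All the quantities are continuous in $\eta$, so it is enough to treat this case.

In $P(b)$, node $u$ is the lightest and $x$ is the third lightest. The edge $ux$ gives (\ref{eA}). In an optimal triangulation of the cone, either $z$ has no internal edge, which gives the first term of (\ref{eC}), or $z$ is joined to some node $t$ between $u$ and $v$. If $t\ne x$, then $x$ is the third lightest node in its part of the cone cut along $zt$. So $z$ is joined to $x$ whether or not $t=x$, which gives the second term. Both terms are weights of actual triangulations.

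Finally, $v_1$ is joined to the lightest node of the path. Applying Theorem \ref{tjoin} repeatedly to the part cut off on either side, $v_1$ is joined to every node that is lighter than all nodes before it on the path, or lighter than all nodes after it. These are the nodes that lie strictly inside no bridge, that is, the ends of the roots.
\end{Proof}

Note that $C(b,z)$ is nondecreasing in $z$. Evaluating the recurrences for all pairs $(b,z)$ takes $O(n^2)$ time. To do better we cut the forest into small parts, in the manner of \cite{FRED}.

\begin{Lemma}\label{lmark}
For any integer $s\ge2$, we can find in $O(n)$ time a set $M_s$ of non-leaf bridges such that every component of $\BB-M_s$ has fewer than $s$ bridges. Each $b\in M_s$ owns at least $s$ bridges of its own subtree, and no bridge is owned twice. In particular, $|M_s|\le 2n/s$.
\end{Lemma}

\begin{Proof}
Work bottom-up. The group of $b$ consists of $b$ and the groups of those children that are not in $M_s$. If this group has at least $s$ members, put $b$ in $M_s$ and let it own the group.
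\end{Proof}

\section{A Block Algorithm}

This section and the next prove the main result.

\begin{Theorem}\label{tmain}
Let $F$ be monotonic and arithmetic. An optimal triangulation can be found deterministically in $n^2/2^{\Omega(\sqrt{\log n})}$ time. If $F$ is division-free, the time is $O(n^{2-1/c}\log n)$, where $c=\log_2\big(2(d+1)(d+2)\big)$.
\end{Theorem}

We sort the nodes and name them $1,\dots,n$ by rank. The plan is to tabulate $C(b,\cdot)$ at only $O(n/s)$ bridges, and to pass from one table to the next without visiting the cones in between.

Let $M$ consist of $M_s$ and every bridge that has members of $M_s$ in the subtrees of both children. Then $|M|\le2|M_s|$. Call the components of $\BB-M$ {\it blocks}. A block has fewer than $s$ bridges. At most one child of these bridges lies in $M$, since the lowest common ancestor of two such children would lie both in the block and in $M$. This child, if it exists, is the {\it hole} of the block.

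\subsection{Blocks as formulas}

A {\it formula} is a binary tree whose gates are $\min$ and $+$, and whose inputs are functions of $z$. An input is {\it basic} if it has the form $f(z,a)+A(a)$ for a bridge $a$. Unrolling (\ref{eC}) through a block expresses $C$ at the top of the block as a formula. It has one basic input for each bridge of the block, and one more input $C(h,z)$ if there is a hole $h$. The following is the key step of Brent's method for balancing formulas \cite{BRENT}.

\begin{Lemma}\label{lbrent}
Let $g$ be a gate or an input of a formula $E$. In linear time we can write $E=\min\{\alpha,\beta+g\}$. Here $\alpha$ is a formula or $\infty$, and $\beta$ is a formula or $0$. Each of them uses only inputs outside the subtree of $g$, and uses each such input at most once.
\end{Lemma}

\begin{Proof}
Start with $\alpha=\infty$ and $\beta=0$, and walk from $g$ to the root. Let $H$ be the other argument of the gate reached. At a $\min$ gate, replace $\alpha$ by $\min\{\alpha,H\}$. At a $+$ gate, add $H$ to both $\alpha$ and $\beta$.
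\end{Proof}

The algorithm treats the bridges bottom-up. At a non-leaf bridge $b$ it takes two steps.

\medskip
1) Compute $A(b)$ from (\ref{eA}). The one value of $C$ that is needed is found by applying (\ref{eC}) downward, stopping at leaves and at the tables of $M$. This takes $O(s)$ time.

2) If $b\in M$, tabulate $C(b,z)$ for all $z\prec\ell(b)$ by (\ref{eC}). A child that lies in $M$ already has a table. Any other child is the top of a block. If the block has no hole, evaluate its formula at all these $z$. If it has a hole $h$, use Lemma \ref{lbrent} to write the formula as $\min\{\alpha,\beta+C(h,\cdot)\}$, evaluate $\alpha$ and $\beta$ at all these $z$, and read $C(h,\cdot)$ from its table.

\medskip
Afterwards any value $C(b,z)$ is available in $O(s)$ time, so an optimal triangulation can be traced through (\ref{eA}) and (\ref{eC}) in $O(ns)$ time.

Call it a {\it batch} to evaluate a formula with at most $s$ inputs, all basic, at every $z\prec\ell(b)$. The algorithm performs $O(n/s)$ batches, and its other work takes $O(n\log n+ns+n^2/s)$ time. Done directly, a batch takes $O(ns)$ time, so all the saving must come from the batches.

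\section{Implementing the block algorithm in subquadratic time}

A {\it description} of a function of $z$ splits its domain into intervals of ranks, called {\it pieces}. On each piece it gives the function as $R(w(z))/Q(w(z))$, where $R$ and $Q$ are polynomials and $Q$ does not vanish at the nodes of the piece. In the division-free case we always take $Q=1$. Since only the node weights matter, we never need to compute a root of a polynomial.

\begin{Lemma}\label{lsign}
Let $Q$ be a polynomial of degree at most $D$, where $D\ge1$. An interval of ranks splits into at most $2D+1$ runs on which $Q(w(z))$ has constant sign, and these can be found in $O(D^4\log n)$ time.
\end{Lemma}

\begin{Proof}
The number of runs is clear. The real numbers at which $Q,Q',\dots,Q^{(D)}$ have a given vector of signs form an interval. This is Thom's lemma; it follows by induction, because $Q$ is monotone on any interval where $Q'$ has constant sign. The nonzero polynomials in this list have $O(D^2)$ roots in all, so $O(D^2)$ sign vectors occur. Going from left to right, find the last node with the current sign vector by binary search, at $O(D^2)$ time per probe. Then merge adjacent runs on which $Q$ has the same sign.
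\end{Proof}

\begin{Lemma}\label{linput}
Let $F$ be arithmetic and let $a$ be a bridge. On $z\prec\ell(a)$, the function $f(z,a)$ has a description with $O(1)$ pieces of degree $O(1)$, which can be found in $O(\log n)$ time. If $F$ is division-free, the degree is at most $d$.
\end{Lemma}

\begin{Proof}
Run the program with $q$ and $r$ set to the weights of the ends of $a$, and with $p$ an indeterminate. Each variable holds a quotient of polynomials of bounded degree. A comparison asks for the sign of some $R/Q$, which is the sign of $RQ$. Split the current interval by Lemma \ref{lsign}, and continue separately on each nonempty run. The program has constant length, so this happens $O(1)$ times.
\end{Proof}

\paragraph*{Describing a whole formula}
Viewing a dynamic program on a tree as a piecewise function of one parameter is familiar from parametric optimization \cite{FS,CE}. In particular, Fern\'andez-Baca and Slutzki \cite{FS} use balanced decompositions to bound the number of pieces, as we do next.

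\begin{Lemma}\label{lbatch}
A batch takes $O(n+s^c\log n)$ time if $F$ is division-free. It takes $O(n\log^3s)+2^{O(\log^2 s)}\log n$ time for any arithmetic $F$.
\end{Lemma}

\begin{Proof}
We build a description of a formula $E$ with $m$ basic inputs recursively. For $m=1$, use Lemma \ref{linput}. For $m\ge2$, let $g$ be a deepest gate with more than $m/2$ inputs below it, and let $g_1,g_2$ be its arguments. By Lemma \ref{lbrent}, $E=\min\{\alpha,\beta+g\}$, where each of $\alpha,\beta,g_1,g_2$ has at most $m/2$ inputs. Describe these four recursively, omitting $\alpha$ or $\beta$ if it is trivial, and combine the results.

Suppose $F$ is division-free. Two descriptions with $N_1$ and $N_2$ pieces have a common refinement with at most $N_1+N_2$ pieces, and this describes their sum. On each of its pieces, their difference is a polynomial of degree at most $d$, which changes sign at most $d$ times. So their minimum has at most $(d+1)(N_1+N_2)$ pieces, and Lemma \ref{lsign} finds them in $O((N_1+N_2)\log n)$ time.

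Now let each of the four descriptions have at most $N$ pieces. Then $g$ has at most $2(d+1)N$ pieces, $\beta+g$ has at most $(2d+3)N$, and $E$ has at most $(d+1)(2d+4)N=2^cN$. Hence $E$ has $O(m^c)$ pieces. The time satisfies $T(m)\le4T(m/2)+O(m^c\log n)$, and since $2^c>4$, it is $O(m^c\log n)$. Given the description, each node takes constant time to evaluate.

In general, adding two quotients adds their degree bounds, while taking a minimum keeps one of the two quotients. Since $\beta,g_1,g_2$ use disjoint sets of inputs, induction shows that all degrees are $O(m)$. To compare $R_1/Q_1$ with $R_2/Q_2$, apply Lemma \ref{lsign} to $(R_1Q_2-R_2Q_1)Q_1Q_2$. A minimum now multiplies the number of pieces by $O(m)$, so one level of the recursion multiplies it by $O(m^2)$. Thus there are $2^{O(\log^2s)}$ pieces, each found in $s^{O(1)}\log n$ time.

A polynomial of degree $O(s)$ can be evaluated at $s$ given points with $O(s\log^3s)$ arithmetic operations \cite[Chapter 10]{GG}. So a piece containing $j$ nodes is evaluated in $O((j+s)\log^3s)$ time. Summing over the pieces gives the bound.
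\end{Proof}

\paragraph*{Total time}
If $F$ is division-free, take $s=\lceil n^{1/c}\rceil$. A batch takes $O(n\log n)$ time, and since $c>2$, the total is $O(n^{2-1/c}\log n)$. Otherwise take $s=\lceil2^{\gamma\sqrt{\log n}}\rceil$, where the constant $\gamma>0$ is so small that the factor $2^{O(\log^2s)}$ is $O(\sqrt n)$. The total is then $O(ns+(n^2/s)\log^3s)=n^2/2^{\Omega(\sqrt{\log n})}$. This proves Theorem \ref{tmain}.

The division-free bound does not rely on long numbers. If the constants are integers and the weights are integers of $O(\log n)$ bits, then so is every number computed.

\section{An $O(n\log n)$-Time Algorithm for Increasing Differences}

We say that $F$ has {\it increasing differences} if $F(p,q,r')-F(p,q,r)$ is nondecreasing in $p$, for $p\le q\le r\le r'$. On nonnegative weights, every polynomial with nonnegative coefficients is monotonic and has increasing differences, since each monomial does. One example is $pqr+\lambda(pq+qr+pr)$ with $\lambda\ge0$, which charges a matrix product both for its arithmetic and for the sizes of its three matrices.

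\begin{Theorem}\label{tfast}
If $F$ is monotonic and division-free, and has increasing differences, then an optimal triangulation can be found in $O(n\log n)$ time.
\end{Theorem}

The reason is that the choice in (\ref{eC}) switches only once as $z$ grows. Keeping such switching points in priority queues is the idea behind the support weights of Hu and Shing \cite{HS84}.

\begin{Lemma}\label{lswitch}
Under the same assumptions, for every non-leaf bridge $b$, the difference $D_b(z)=C(b',z)+C(b'',z)-f(z,b)-A(b)$ is nondecreasing on $z\prec\ell(b)$.
\end{Lemma}

\begin{Proof}
Use induction from the leaves, and write
\[
D_b(z)=[C(b',z)-f(z,b')]+[f(z,b')-f(z,b)]+C(b'',z)-A(b).
\]
The first bracket is $0$ if $b'$ is a leaf, and is $A(b')+\min\{0,D_{b'}(z)\}$ otherwise, so it is nondecreasing. The second is $f(z,u,x)-f(z,u,v)$ with $z\prec u\prec v\prec x$, which is nondecreasing by assumption. So is $C(b'',z)$.
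\end{Proof}

\begin{Proof}{\bf of Theorem \ref{tfast}.}
Name the nodes by rank. Let $\theta(b)$ be the last $z\prec\ell(b)$ with $D_b(z)<0$, or $0$ if there is none. We store $C(b,\cdot)$ as a polynomial $R$ and a max-heap of pairs $(t,Q)$, with keys $t\ge1$ and polynomials $Q$, such that
\[
C(b,z)=R(w(z))+\sum_{(t,Q):\ t\ge z}Q(w(z))\qquad\mbox{for all } z\prec\ell(b).
\]
To {\it absorb} a pair $(t,Q)$ is to delete it and add $Q$ to $R$. This changes no value at $z\le t$. When all keys are at most $j$, we can {\it append} a piece that starts at $j+1$ and has polynomial $R'$: insert $(j,R-R')$ if $j>0$, and set $R=R'$. This changes no value at $z\le j$. A leaf is set up by appending the pieces from Lemma \ref{linput}. A non-leaf bridge $b$, with $u=\ell(b)$, is treated after its children, as follows.

\medskip
1) In the heap of $b''$, absorb all pairs with key at least $u$. Now $R(w(u))=C(b'',u)$, and (\ref{eA}) gives $A(b)$.

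2) Merge the heaps of $b'$ and $b''$, and add their polynomials $R$. The result represents $S(z)=C(b',z)+C(b'',z)$ for $z\le y$, where $y=u-1$.

3) Absorb all pairs with key at least $y$. Let $t$ be the largest remaining key, or $0$ if the heap is empty. For $t<z\le y$ we have $S(z)=R(w(z))$, so $D_b(z)$ takes constant time to compute. If $t>0$ and $D_b(t+1)\ge0$, set $y=t$ and repeat this step.

4) By Lemma \ref{lswitch}, $D_b(z)\ge0$ for $y<z<u$. So either $t<\theta(b)\le y$, or $\theta(b)=t=0$. Find $\theta(b)$ by binary search. Then append the $O(1)$ pieces of $f(z,b)+A(b)$ on $\theta(b)<z<u$. By (\ref{eC}) and Lemma \ref{lswitch}, the result represents $C(b,\cdot)$.

\medskip
Each bridge inserts $O(1)$ pairs, and each repetition of Step 3 deletes at least one. So there are $O(n)$ heap operations, each taking $O(\log n)$ time with leftist heaps \cite{TARJAN}. The remaining work is $O(\log n)$ per bridge. The thresholds $\theta(b)$ settle every choice in (\ref{eC}), so the triangulation is traced in $O(n)$ time.
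\end{Proof}

\section{The Quadratic Bound is Tight for a Black Box}

We now suppose that an algorithm knows the node weights, but learns about $F$ only by evaluating it at triples of its choice. Each evaluation, and each triangle output, takes one unit of time.

\begin{Theorem}\label{tlower}
For nonnegative monotonic black-box functions, the following hold in the worst case.
\begin{itemize}
\item[i.] An algorithm that finds an optimal triangulation with probability at least $2/3$ needs $\Omega(n^2)$ evaluations.
\item[ii.] For $0<\varepsilon\le1$, a deterministic algorithm that finds a triangulation of weight at most $(1+\varepsilon)\OPT$ needs $\Omega(n\min\{n,1/\sqrt\varepsilon\})$ time.
\end{itemize}
Both remain true for strictly monotonic functions and distinct node weights.
\end{Theorem}

\paragraph*{The construction}
We extend the zigzag polygon of \cite{LG}. Let $1\le m\le n/6$ and $B=\lfloor n/(3m+3)\rfloor$, so that $Bm\ge n/12$. The polygon has $B$ {\it gadgets}, each preceded by a node of weight $0$. Further nodes of weight $0$, placed outside the gadgets, bring the total to $n$. The weights in a gadget are, in order,
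\[
1,3,5,\dots,\ \mbox{(middle)},\ \dots,6,4,2,
\]
where the two outer parts together use $1,\dots,m+2$. The middle consists of $m$ consecutive pairs of nodes. Number these pairs $t=1,\dots,Bm$ across all gadgets. Pair $t$ has weights $q_t=m+2+t$ and $r_t=\sigma-q_t$, where $\sigma=2m+5+2Bm$, so that $q_t<r_t$.

Put $L=2m+1$ and $U=11m^2$. On triples of nonnegative integers, define
\[
F_0(p,q,r)=L\min\{r,m+2\}+p\,[q>m]+[q+r\ge\sigma]+2LU\,[p>m],
\]
where a bracket is $1$ if its condition holds, and $0$ otherwise. Each term is monotonic. A triangle with $p\le m$ weighs at most $L(m+2)+m+1\le U$. So the fan from $v_1$ shows that the optimum $\OPT_0$ for $F_0$ is at most $nU$.

Call the $Bm^2$ triples $(i,q_t,r_t)$ with $1\le i\le m$ {\it special}. A {\it column} of a gadget consists of the $m$ special triples that have one fixed $i$, and a pair $t$ from that gadget. For a set $X$ of special triples, let $F_X$ be $F_0$ lowered by $1$ on $X$. Any other triple that is coordinatewise at most $(i,q_t,r_t)$ has $p<i$ or $q+r<\sigma$, so its $F_0$-value is smaller by at least $1$. Hence every $F_X$ is monotonic and nonnegative.

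\begin{Lemma}\label{lcolumn}
For any choice of one column from each gadget, some triangulation that is optimal for $F_0$ contains a triangle for every triple in the chosen columns.
\end{Lemma}

\begin{Proof}
Fix a gadget, name its outer nodes by their weights, and let $b_i=\{i,i+1\}$. For $1\le i\le m$, the children of bridge $b_i$ are the leaf $b_i'=\{i,i+2\}$ and $b_i''=b_{i+1}$. We claim that there are constants $\kappa_i$ such that
\[
C(b_i,z)=\kappa_i+Lw(z)\qquad\mbox{for } 1\le i\le m+1\mbox{ and } w(z)\le i-1.
\]
For $i=m+1$, the fan from $z$ has $L$ triangles, all with $q>m$. Its weight has the stated form and is at most $LU$. Any other triangulation of the cone has a triangle without $z$, which weighs at least $2LU$.

For $i\le m$, assume the claim for $i+1$, and put $\kappa_i=\kappa_{i+1}+L(i+2)$. We have $f(z,b_i)=L(i+1)$, $f(z,b_i')=L(i+2)$ and $A(b_i)=\kappa_{i+1}+Li$. So the two terms of (\ref{eC}) are
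\[
\kappa_i+L(i-1)\qquad\mbox{and}\qquad\kappa_i+Lw(z).
\]
This proves the claim. The second choice is always optimal, and the first is also optimal when $w(z)=i-1$.

Start from a cone $(b_1,z)$ with $w(z)=0$. For any $1\le i\le m$, we may make the first choice at $b_1,\dots,b_i$, which leads to the cone $(b_{i+1},i)$, and make the second choice from then on. This ends with the fan from node $i$ over the middle, which contains column $i$.

It remains to see that the recurrences, traced from the roots, reach such a cone in every gadget. They reach every bridge $b$. They enter it either as $A(b)$, which requires $b$ to share its lighter end with its parent, or as $C(b,z)$, where $z$ is $v_1$ or the lighter end of a proper ancestor. A gadget is flanked by nodes of weight $0$, so the lighter end of every proper ancestor of $b_1$ has weight $0$. Hence $b_1$ is entered as a cone with $w(z)=0$.
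\end{Proof}

\begin{Proof}{\bf of Theorem \ref{tlower}.}
Suppose the algorithm makes at most $Q$ evaluations. Fix its random choices, if any, and run it on $F_0$, getting a triangulation $T$. Call a triple {\it seen} if it was evaluated or is the weight triple of a triangle of $T$. At most $Q+n$ triples are seen. If no triple of $X$ is seen, the run on $F_X$ also returns $T$, and the weight of $T$ is still at least $\OPT_0$.

For part i, take $m=\lfloor n/6\rfloor$, and let $X$ consist of one special triple chosen uniformly at random. By Lemma \ref{lcolumn}, the optimum for $F_X$ is below $\OPT_0$. So the algorithm succeeds only if the chosen triple is seen, which has probability at most $(Q+n)/m^2$. Averaging over the random choices of the algorithm gives $Q=\Omega(n^2)$.

For part ii, take $m=\lfloor\min\{n/6,\,1/(17\sqrt\varepsilon)\}\rfloor$. If $m=0$, the time to write the output gives the bound. Otherwise suppose that $Q+n\le Bm^2/2$, and let $X$ be the set of all unseen special triples. In each gadget choose the column with the most triples in $X$. These columns hold at least $|X|/m\ge Bm/2\ge n/24$ triples of $X$. By Lemma \ref{lcolumn}, $T$ misses the optimum for $F_X$ by at least $n/24$. But the error allowed is at most $\varepsilon nU\le11n/289<n/24$. Therefore $Q+n>Bm^2/2\ge nm/24$.

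For the last statement, give the nodes distinct weights with the same integer parts as before, and use $F_X(\lfloor p\rfloor,\lfloor q\rfloor,\lfloor r\rfloor)+\eta(p+q+r)$. This is strictly monotonic, and one evaluation of $F_X$ simulates one evaluation of it. There are finitely many sets $X$ and triangulations. So for small enough $\eta>0$, every answer that is wrong for some $F_X$ stays wrong after the change.
\end{Proof}

\section{Approximation Algorithm for Any Nonnegative Monotonic Function}

We now match part ii of Theorem \ref{tlower}.

\begin{Theorem}\label{tapprox}
Let $F$ be nonnegative and monotonic, given as a black box, and let $0<\varepsilon\le1$. A triangulation of weight at most $(1+\varepsilon)\OPT$ can be found deterministically in $O(n\min\{n,1/\sqrt\varepsilon\})$ time. The hidden constant does not depend on $F$.
\end{Theorem}

We replace $C(b,\cdot)$ by a step function at some bridges. This is a standard device for monotone dynamic programs \cite{HALMAN}, where the number of steps usually grows with the range of the values. Here we show that only a narrow window of values matters, whose width is the weight of one triangle,
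\[
\phi(b)=f(v_1,b).
\]
By monotonicity, $0\le\phi(b)\le\phi(b')\le\phi(b'')$. The next proof begins with Chandra's argument \cite{CHANDRA,LKB}.

\begin{Lemma}\label{lmass}
$\sum_{b\in M_s}\phi(b)\le4\,\OPT/s$.
\end{Lemma}

\begin{Proof}
In an optimal triangulation, each leaf $b$ lies in a triangle of weight at least $\phi(b)$, and a triangle contains at most two leaves. So $\phi$ sums to at most $2\,\OPT$ over the leaves. Summing $2\phi(b)\le\phi(b')+\phi(b'')$ over the non-leaves shows that they contribute no more than the leaves do. So $\phi$ sums to at most $4\,\OPT$ over $\BB$. Finally, each $b\in M_s$ owns at least $s$ bridges whose $\phi$-values are at least $\phi(b)$.
\end{Proof}

\paragraph*{The estimates}
Let $k=2^J$ be the least power of two with $k^2\ge8/\varepsilon$. If $k\ge n$, we solve the problem exactly in $O(n^2)$ time. Otherwise, for $0\le j\le J$, put
\[
s_j=4^jk,\qquad k_j=k/2^j,\qquad N_j=M_{s_j}.
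\]
We define estimates $\tilde A(b)$ of $A(b)$, $G(b)$ of $C(b,v_1)$, and $C_j(b,z)$ of $C(b,z)$. At a leaf, they are the true values. At any other bridge,
\begin{align*}
\tilde A(b)&=\tilde A(b')+C_0(b'',\ell(b)),\\
G(b)&=\min\{\phi(b)+\tilde A(b),\ G(b')+G(b'')\},\\
C_j(b,z)&=\min\{f(z,b)+\tilde A(b),\ C_j(b',z)+C_j(b'',z)\}\qquad\mbox{if } b\notin N_j.
\end{align*}
If $b\in N_j$ and $j<J$, consider the grid of values $G(b)+i\phi(b)/k_j$, for $0\le i\le k_j$. Then $C_j(b,z)$ is the least grid value that is at least $C_{j+1}(b,z)$, or the top value $G(b)+\phi(b)$ if there is none. If $b\in N_J$, then $C_J(b,z)=G(b)+\phi(b)$ for all $z$.

All inductions below go up the forest, and at each bridge they treat $\tilde A$, $G$, $C_J,\dots,C_0$ in that order. It is immediate by such an induction that $C_j(b,z)$ is nondecreasing in $z$, and that
\begin{equation}\label{elow}
C_j(b,z)\ge G(b),\qquad \tilde A(b)\ge G(b)-\phi(b).
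\end{equation}

\begin{Lemma}\label{lerror}
The sum of $G(b)$ over the roots is at most $(1+\varepsilon)\OPT$.
\end{Lemma}

\begin{Proof}
Let $e(b)$ be the sum of $\phi(a)/k_j$ over all pairs $(a,j)$ such that $a\in N_j$ lies in the subtree of $b$. We show that each estimate at $b$ exceeds its true value by at most $e(b)$.

By (\ref{eA}), (\ref{eC}) and induction, the excess is at most $e(b')+e(b'')$ for $\tilde A(b)$, for $G(b)$, and for $C_j(b,z)$ when $b\notin N_j$. If $b\in N_J$, then $C_J(b,z)$ has a further excess of at most $\phi(b)=\phi(b)/k_J$, because $C(b,v_1)\le C(b,z)$. If $b\in N_j$ with $j<J$, then $C_j(b,z)\le C_{j+1}(b,z)+\phi(b)/k_j$, by (\ref{elow}). This completes the induction.

By Lemma \ref{lmass}, the total excess at the roots is at most
\[
\sum_{j=0}^J\frac{4\,\OPT}{s_jk_j}=\sum_{j=0}^J\frac{4\,\OPT}{2^jk^2}\le\varepsilon\,\OPT.
\]
\end{Proof}

Cutting off at the top of the grid can make an estimate far too {\it small}. The key point is that such an estimate is never used in the answer. Call every estimate at a leaf {\it safe}, and call every $G(b)$ safe. At a non-leaf, call $\tilde A(b)$ safe if $\tilde A(b)<G(b')+G(b'')$, and call $C_j(b,z)$ safe if $C_j(b,z)<G(b)+\phi(b)$. Note that $\tilde A(b)$ is safe whenever $\tilde A(b)<G(b)$.

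\begin{Lemma}\label{lsafe}
Tracing a safe estimate through the definitions gives a triangulation of its sub-polygon whose weight is at most the estimate.
\end{Lemma}

\begin{Proof}
The lemma is clear at a leaf. Each sum in the definitions corresponds to a subdivision of the sub-polygon, as in Lemma \ref{lrec}. So it is enough to show that safe estimates lead only to safe estimates, and are never rounded down. There are four cases.

Case 1) The estimate is $G(b)$. If it equals $G(b')+G(b'')$, use those two estimates. Otherwise $\tilde A(b)\le\phi(b)+\tilde A(b)<G(b')+G(b'')$, so $\tilde A(b)$ is safe.

Case 2) The estimate is $\tilde A(b)$, so $\tilde A(b')+C_0(b'',\ell(b))<G(b')+G(b'')$. The first inequality of (\ref{elow}) gives $\tilde A(b')<G(b')$. The second gives
\[
C_0(b'',\ell(b))<G(b'')+\phi(b')\le G(b'')+\phi(b'').
\]
So both parts are safe.

Case 3) The estimate is $C_j(b,z)$ with $b\notin N_j$. If it equals $f(z,b)+\tilde A(b)$, then $\tilde A(b)<G(b)$, because $f(z,b)\ge\phi(b)$. Otherwise, by (\ref{elow}),
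\[
C_j(b',z)<G(b)+\phi(b)-G(b'')\le G(b')+\phi(b'),
\]
and the same holds with $b'$ and $b''$ exchanged.

Case 4) The estimate is $C_j(b,z)$ with $b\in N_j$. It is below the top value, so $j<J$ and $C_{j+1}(b,z)\le C_j(b,z)$. Hence $C_{j+1}(b,z)$ is safe.
\end{Proof}

By Lemmas \ref{lerror} and \ref{lsafe}, tracing $G$ from the roots gives a triangulation of weight at most $(1+\varepsilon)\OPT$. It remains to bound the time.

\paragraph*{Computing the estimates in $O(nk)$ time}
For each $b\in N_j$ with $j<J$, we store a table of the values $C_j(b,\ell(a))$. Here $a$ ranges over the ancestors within distance $2s_j$ of $b$ that have $\ell(a)\prec\ell(b)$, and the table is indexed by that distance. Lighter ends never get heavier as we go up the forest, so the table is monotone and no sorting is needed.

A {\it level-$j$ evaluation} computes $C_j(b,\ell(a))$ for such an ancestor $a$ within distance $s_j$ of any bridge $b$. It applies the recurrence downward until it reaches leaves or members of $N_j$. By Lemma \ref{lmark}, it takes $O(s_j)$ time and descends fewer than $s_j$ levels. So every entry it looks up is in a table, or is the constant used at $N_J$.

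We treat the bridges bottom-up. At $b$, one level-$0$ evaluation gives $\tilde A(b)$ and then $G(b)$, in $O(k)$ time. Next we fill the tables of $b$, in order of decreasing $j$. An entry of table $j$ needs one level-$(j+1)$ evaluation, which is allowed since $2s_j\le s_{j+1}$.

We do not evaluate every entry. The table changes value at most $k_j$ times. Cut it into at most $k_j$ runs, each of length at most $2s_j/k_j=2\cdot8^j$. Evaluate both ends of each run, and locate each change inside a run by binary search. This uses $O((j+1)k_j)$ evaluations, and the other entries are copied in $O(s_j)$ time. Since $|N_j|\le2n/s_j$, all the tables together take time
\[
\sum_{j<J}\frac{2n}{s_j}\cdot O\big((j+1)k_js_{j+1}\big)=O\Big(nk\sum_{j\ge0}\frac{j+1}{2^j}\Big)=O(nk).
\]

Finally, the trace enters each bridge once. It repeats a level-$0$ evaluation when it expands $\tilde A(b)$, and it makes a level-$(j+1)$ evaluation in Case 4, where the relevant ancestor is within distance $2s_j$. In between, it follows the choices recorded by these evaluations. So it takes $O(nk+\sum_{j<J}|N_j|s_{j+1})=O(nk)$ time. Finding the sets $N_j$ takes $O(nJ)$ time. Since $k=O(1/\sqrt\varepsilon)$, Theorem \ref{tapprox} follows.

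\end{document}
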